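# A short proof of the mean-square risk bound for Unbalanced Haar thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fryzlewicz (2007) bounded the mean-square risk of Unbalanced Haar (UH) thresholding in iid Gaussian noise of known variance, uniformly over fixed bases with bounded splitting ratios. His theorem covers piecewise Hölder functions and functions of bounded variation under a Lipschitz shrinkage rule, and step functions under either that rule or hard thresholding. We give a short, elementary proof of the whole theorem, with a smaller power of the logarithm for the first two classes. One algebraic identity separates the signal from the noise. The signal is then controlled by its local oscillations, and the noise by one exponential integral.

As a supplement, we consider bases chosen from the data. The bounds persist for the Lipschitz rule. For hard thresholding, the step-function bound fails for a specially constructed selection rule when splits as uneven as 7:1 are allowed.

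*Keywords:* basis selection, firm shrinkage, oscillation, universal threshold, wavelets.

## 1 Introduction

Suppose that we wish to recover a function $f:[0,1]\to\mathbb R$ from the observations

$$X_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $n\ge2$ and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known. The thresholding method of Donoho and Johnstone (1994), applied with Haar wavelets, returns a step function built on dyadic intervals. Fryzlewicz (2007) freed the jump locations by using the UH wavelets of Girardi and Sweldens (1997). His Theorem 3.1 gives near-optimal rates for the resulting estimator.

The original proof takes a step-function approximant of $f$ from approximation theory and moves its jumps to the grid. It then sets up a second, unobserved regression problem and compares the two estimators. The risk in the second problem is computed separately for zero and non-zero coefficients, and finally the number of jumps is optimised.

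We know of no later proof of the full statement. The natural shortcut is to quote an oracle inequality. Such results are given by Donoho and Johnstone (1994) for soft and hard thresholding, and by Gao and Bruce (1997) for firm shrinkage. Luo et al. (2026) give one for soft thresholding on UH trees, with a sufficiently large threshold constant. This shortcut moves the analysis of a thresholded normal variable with non-zero mean into the citation, and the approximation step still has to be done.

The proof in this paper needs neither an oracle inequality nor approximation theory. If $h$ is the shrinkage rule and $g(y)=y-h(y)$ is the part which it discards, then for a coefficient $d$ and noise $z$,

$$h(d+z)-d=h(z)+\{g(z)-g(d+z)\}. \tag{2}$$

The first term does not involve the signal. The second has a bound which does not involve the noise, and this bound can be summed directly over each scale of the basis. There is no auxiliary problem and no parameter to optimise, and both parts of the theorem come from the same calculation.

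Several ingredients are borrowed. The use of the Lipschitz property and the counting of scales and breakpoints are from Fryzlewicz (2007). Bounds of the form "risk at zero plus a truncated square of the signal" go back to Donoho and Johnstone (1994), and deterministic analyses of thresholding to Donoho (1995) and Delyon and Juditsky (1996). Measuring coefficients in $\ell^{2/(1+2\alpha)}$ is standard in nonlinear approximation, see DeVore (1998). Our contribution is to combine these ideas through (2) into a direct proof.

Sections 2 and 3 define the estimator and state the theorem. Section 4, which the theorem does not need, treats data-driven bases. The proofs are collected at the end.

## 2 Unbalanced Haar wavelets

For a triple $t=(u,v,w)$ of integers with $0\le u<v<w\le n$, define vectors in $\mathbb R^n$ by

$$x_t(i)=(w-v)\,\mathbb I(u<i\le v)-(v-u)\,\mathbb I(v<i\le w),\qquad \psi_t=x_t/\|x_t\|,$$

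where $\|\cdot\|$ is the Euclidean norm. Thus $\psi_t$ is a unit vector whose entries sum to zero. It represents the split of the index interval $(u,w]$ at $v$.

A UH basis $\mathbf b$ is obtained by splitting $(0,n]$ at scale $0$, splitting its two parts at scale $1$, and continuing until only singletons remain. We write $\psi^{j,k}$ for the vector of the $k$th split at scale $j\ge0$, and add the constant unit vector $\psi^{-1,1}$. There are $n-1$ splits. Vectors at the same scale have disjoint supports, and every coarser vector is constant on the support of a finer one. Hence the $n$ vectors form an orthonormal basis.

**Assumption 2.1** *For a fixed $p\in[1/2,1)$, every split $(u,v,w)$ satisfies $\max(v-u,\,w-v)\le p\,(w-u)$.*

Let $\mathcal B_n$ be the set of bases satisfying this assumption. We consider only those $n$ for which it is non-empty. An interval which is split at scale $j$ has between $2$ and $np^j$ points, so $np^{j+1}\ge 2p\ge1$. Therefore

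$$\text{a basis in }\mathcal B_n\text{ has at most }\log_{1/p}n\text{ scales } j\ge0. \tag{3}$$

## 3 Estimation by Unbalanced Haar thresholding

### 3.1 The estimator

Let $Y_{j,k}$, $d_{j,k}$ and $\varepsilon_{j,k}$ be the inner products of $\psi^{j,k}$ with $(X_i)$, $(f(i/n))$ and $(\varepsilon_i)$, respectively, so that $Y_{j,k}=d_{j,k}+\varepsilon_{j,k}$. Put $\lambda=\sigma(2\log n)^{1/2}$. The rule $h$ is one of

$$h^H(y)=y\,\mathbb I(|y|>\lambda),\qquad h^C_L(y)=\operatorname{sgn}(y)\min\{|y|,\;L(|y|-\lambda)_+\},\quad L>1.$$

The first is hard thresholding. The second is the Lipschitz rule used by Fryzlewicz (2007), an instance of the firm shrinkage of Gao and Bruce (1997). On the cell $\Delta_i=((i-1)/n,\,i/n]$, the estimator $\hat f_n^{\mathbf b}$ takes the constant value

$$Y_{-1,1}\,\psi^{-1,1}(i)+\sum_{j\ge0,\,k}h(Y_{j,k})\,\psi^{j,k}(i).$$

### 3.2 Mean-square risk

We use three classes of functions, all of whose members are bounded.

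- $f\in S[0,1]$ if $f$ is constant on every interval which avoids a certain finite set of breakpoints.
- $f\in PH^\alpha[0,1]$, where $0<\alpha\le1$, if $|f(x)-f(y)|\le c_f|x-y|^\alpha$ on every interval which avoids a certain finite set of breakpoints.
- $f\in BV[0,1]$ if its total variation $V(f)$ is finite. For this class we set $\alpha=1$.

In the first two classes, $B(f)$ is the number of breakpoints.

**Theorem 3.1** *In model (1), let $\mathbf b\in\mathcal B_n$ be any non-random basis.*

1. *If $f\in PH^\alpha[0,1]$ or $f\in BV[0,1]$, and $h=h_L^C$, then*
$$\mathbb E\int_0^1(\hat f_n^{\mathbf b}-f)^2\le C\left(\frac{\log n}{n}\right)^{2\alpha/(1+2\alpha)}\log_{1/p}n .$$

2. *If $f\in S[0,1]$ with $B(f)\le m$, where $m\ge1$, and $h=h^H$ or $h=h_L^C$, then*
$$\mathbb E\int_0^1(\hat f_n^{\mathbf b}-f)^2\le C\,\frac{m\log n}{n}\,\log_{1/p}n .$$

*The constant $C$ depends only on $f$ and its class, on $\sigma$, and on $L$ when $h=h^C_L$. In particular, it is the same for all $n$ and $\mathbf b$.*

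Since $\log n\le\log_{1/p}n$, the two bounds are at most

$$Cn^{-2\alpha/(1+2\alpha)}\log_{1/p}^2n\qquad\text{and}\qquad Cmn^{-1}\log^2_{1/p}n .$$

These are the bounds in Theorem 3.1 of Fryzlewicz (2007). The condition $m\ge1$ is implicit there, since the risk is positive even for constant $f$.

## 4 Basis selection

The original proof uses the fact that each $\varepsilon_{j,k}$ is $N(0,\sigma^2)$, so it too treats the basis as non-random. Fryzlewicz (2007) also remarks that the result accommodates any basis selection procedure. This requires a further argument, because selection changes the distribution of the noise coefficients.

Our proof isolates the issue. Apart from $\varepsilon_{-1,1}$, which is the same for all bases, the noise enters its main inequality (7) only through

$$N(\mathbf b)=\sum_{j\ge0,\,k}h(\varepsilon_{j,k})^2 .$$

That inequality holds for all bases in $\mathcal B_n$ and all realisations of the noise. It is therefore enough to control $\max_{\mathbf b}N(\mathbf b)$, which does not involve $f$.

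**Proposition 4.1** *There is a constant $C_p$, depending only on $p$, such that*

$$\mathbb E\max_{\mathbf b\in\mathcal B_n}N(\mathbf b)\le\begin{cases}C_pL^2\sigma^2\log n,&h=h_L^C,\\ C_p\,\sigma^2\log^3n,&h=h^H.\end{cases}$$

*Consequently, for $h=h^C_L$, both parts of Theorem 3.1 hold for every data-dependent choice of $\mathbf b\in\mathcal B_n$, with $C$ now depending also on $p$. For $h=h^H$, part 2 holds for every such choice after adding $Cn^{-1}\log^3n$ to the bound.*

For hard thresholding, some additional term is unavoidable.

**Proposition 4.2** *Let $p\ge7/8$, $f=0$ and $h=h^H$. There is an absolute constant $c>0$ such that, whenever $n$ is a sufficiently large power of two, some data-dependent $\mathbf b\in\mathcal B_n$ satisfies*

$$\mathbb E\int_0^1(\hat f_n^{\mathbf b}-f)^2\ge c\,\sigma^2n^{-1}(\log n)^{5/2}.$$

Thus the original rate $mn^{-1}\log^2_{1/p}n$ for hard thresholding cannot be read as covering arbitrary selection rules. The rule in Proposition 4.2 is designed to fit the noise. We claim no such lower bound for the top-down or bottom-up rules of Fryzlewicz (2007).

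## Proofs

**Proof of Theorem 3.1.** Put $\theta=1/(1+2\alpha)$ in part 1 and $\theta=0$ in part 2, with the convention $0^0=0$. For an interval $I\subseteq[0,1]$, let $|I|$ be its length and $\omega(I)=\sup_If-\inf_If$. Write $M=\omega([0,1])$.

*The function.* There is a constant $K$ such that every finite family of disjoint intervals satisfies

$$\sum_I\{|I|\,\omega(I)^2\}^\theta\le K. \tag{4}$$

- For $S[0,1]$, a term is at most $1$, and it vanishes unless $I$ contains a breakpoint. Take $K=m$.
- For $PH^\alpha[0,1]$, a term is at most $M^{2\theta}$ if $I$ contains a breakpoint, and at most $c_f^{2\theta}|I|$ otherwise. Take $K=B(f)M^{2\theta}+c_f^{2\theta}$.
- For $BV[0,1]$, we have $\theta=1/3$, so a term is at most $|I|+\omega(I)$. Take $K=1+V(f)$.

If $\psi^{j,k}=\psi_{(u,v,w)}$, let $I=(u/n,w/n]$. Subtracting the constant $f(w/n)$ from $f$ does not change $d_{j,k}$, so the Cauchy–Schwarz inequality gives $d_{j,k}^2\le n|I|\,\omega(I)^2$. At each scale these intervals are disjoint. Applying (4) to each of the scales counted in (3), and also to the cells $\Delta_i$, we obtain

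$$\sum_{j\ge0,\,k}|d_{j,k}|^{2\theta}\le Kn^\theta\log_{1/p}n,\qquad \sum_i\omega(\Delta_i)^2\le M^{2-2\theta}\sum_i\omega(\Delta_i)^{2\theta}\le M^{2-2\theta}Kn^\theta. \tag{5}$$

*The rule.* For both rules, $g(y)=y-h(y)$ satisfies $|g|\le\lambda$. For $h^C_L$, it is also continuous and piecewise linear with slopes $1$, $1-L$ and $0$. Hence

$$|g(z)-g(d+z)|\le\min(2\lambda,L|d|)\le(2\lambda)^{1-\theta}(L|d|)^\theta .$$

When $\theta=0$, the final bound says only that the left side is at most $2\lambda$ and vanishes for $d=0$. It therefore holds for $h^H$ as well, for which we set $L=1$. In all cases of the theorem, identity (2) now gives

$$\{h(d+z)-d\}^2\le2h(z)^2+2L^{2\theta}(2\lambda)^{2-2\theta}|d|^{2\theta}. \tag{6}$$

On $\Delta_i$, the estimator is constant and $|f-f(i/n)|\le\omega(\Delta_i)$. By Parseval's identity, followed by (6) and (5),

$$\begin{aligned}
n\int_0^1(\hat f_n^{\mathbf b}-f)^2&\le2\varepsilon_{-1,1}^2+2\sum_{j\ge0,\,k}\{h(Y_{j,k})-d_{j,k}\}^2+2\sum_i\omega(\Delta_i)^2\\
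&\le2\varepsilon_{-1,1}^2+4\sum_{j\ge0,\,k}h(\varepsilon_{j,k})^2+C'Kn^\theta(\log n)^{1-\theta}\log_{1/p}n,
\end{aligned}\tag{7}$$

where $C'$ depends only on $\sigma$, $L$, $M$ and $\theta$. No probability has been used so far.

*The noise.* Let $z,z'$ be independent $N(0,\sigma^2)$ variables. Then $U=z^2+z'^2$ is exponential with mean $2\sigma^2$, and $h(z)^2\le z^2\,\mathbb I(z^2>\lambda^2)\le U\,\mathbb I(U>\lambda^2)$. Hence

$$\mathbb E\,h(z)^2\le(\lambda^2+2\sigma^2)\,e^{-\lambda^2/(2\sigma^2)}=(\lambda^2+2\sigma^2)/n .$$

Each $\varepsilon_{j,k}$ is distributed as $z$, so the two random terms in the last line of (7) have total expectation at most $\sigma^2(10+8\log n)$. Taking expectations and dividing by $n$ gives

$$\mathbb E\int_0^1(\hat f_n^{\mathbf b}-f)^2\le C''(1+K)\left(\frac{\log n}{n}\right)^{1-\theta}\log_{1/p}n,$$

where $C''$ depends on the same quantities as $C'$. In part 1 we have $1-\theta=2\alpha/(1+2\alpha)$. In part 2 we have $\theta=0$ and $1+K\le2m$. □

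The two remaining proofs concern Section 4 only. In both, we rescale so that $\sigma=1$, whence $\lambda>1$, and write $Z_t=\langle\varepsilon,\psi_t\rangle$. For two triples $t,t'$, we put $D=|u-u'|+|v-v'|+|w-w'|$. Note that $\|x_t\|^2=(v-u)(w-v)(w-u)$.

**Proof of Proposition 4.1.** We use a standard covering argument and two Gaussian inequalities (Boucheron et al., 2013, Chapters 5 and 13).

- *Concentration.* If $F$ is a 1-Lipschitz function of a standard normal vector, then $\mathbb Ee^{sF}\le e^{s\mathbb EF+s^2/2}$ for all real $s$.
- *Sudakov–Fernique.* If finite centred Gaussian families satisfy $\mathbb E(Z_t-Z_{t'})^2\le\mathbb E(G_t-G_{t'})^2$ for all $t,t'$, then $\mathbb E\max Z_t\le\mathbb E\max G_t$.

The value of $C_p$ may change from line to line. Since $x^2\le e^x$ for $x\ge0$, we have

$$h_L^C(y)^2\le L^2\lambda^{-2}e^{\lambda(|y|-\lambda)},\qquad h^H(y)^2\le4\lambda^2e^{\lambda(|y|-\lambda)},$$

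where the second bound also uses $y^2\le2\lambda^2+2(|y|-\lambda)^2$. It therefore suffices to show that

$$\mathbb E\max_{\mathbf b\in\mathcal B_n}\sum_{t:\,\psi_t\in\mathbf b}e^{\lambda(|Z_t|-\lambda)}\le C_p\lambda^4. \tag{8}$$

For each power of two $\ell\le n$, let $T_\ell$ be the set of triples which satisfy the inequality in Assumption 2.1 and have $\ell\le w-u<2\ell$. Take $t,t'\in T_\ell$. The signs ($+$, $-$ or $0$) of $x_t$ and $x_{t'}$ differ at no more than $D$ indices, and there the entries differ by at most $4\ell$. Among the other indices, at most $2\ell$ carry non-zero entries, and these differ by at most $\min(D,2\ell)$. So $\|x_t-x_{t'}\|^2\le20\ell^2D$. Both vectors have squared norm at least $p(1-p)\ell^3$, and hence

$$\|\psi_t-\psi_{t'}\|^2\le\frac{\|x_t-x_{t'}\|^2}{\|x_t\|\,\|x_{t'}\|}\le\frac{\kappa D}{\ell},\qquad\kappa=\frac{20}{p(1-p)}. \tag{9}$$

Partition $T_\ell$ into groups using a grid of cubes of side $a=\ell/(3\kappa\lambda^2)$. Within a group, (9) is at most $\lambda^{-2}<2$, so an orthonormal basis contains at most one vector from each group.

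The number of non-empty groups in $T_\ell$ is at most $|T_\ell|\le4n\ell^2$. It is also at most $(n/a+1)(2\ell/a+2)^2\le C_pn\lambda^6/\ell$. Using the first bound for $\ell\le\lambda^2$ and the second for $\ell>\lambda^2$, we find at most $C_pn\lambda^4$ groups in total.

Fix a group, let $(u_0,v_0,w_0)$ be the lowest corner of its cube, and let $F$ be the maximum of $Z_t$ over the group. With independent standard Brownian motions $W_1,W_2,W_3$, put

$$G_t=(\kappa/\ell)^{1/2}\{W_1(u-u_0)+W_2(v-v_0)+W_3(w-w_0)\}.$$

Then $\mathbb E(G_t-G_{t'})^2=\kappa D/\ell$, and $\mathbb E\max_{[0,a]}W_r=(2a/\pi)^{1/2}$. By (9) and the Sudakov–Fernique inequality,

$$\mathbb EF\le3(\kappa a/\ell)^{1/2}=\sqrt3/\lambda .$$

As $F$ is 1-Lipschitz in $\varepsilon$, concentration gives $\mathbb Ee^{\lambda(F-\lambda)}\le e^{\sqrt3-\lambda^2/2}=e^{\sqrt3}/n$. The same holds with $-Z_t$ in place of $Z_t$. Summing over the groups proves (8).

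The risk bounds follow by maximising (7) over $\mathbf b\in\mathcal B_n$ before taking expectations. □

**Proof of Proposition 4.2.** We search for large $Z_t$ in blocks whose length is of order $\lambda^2$. Fang et al. (2020, Theorem 2.1) give sharp tail asymptotics for the maximum over all triples in such a block. We need only a lower bound for certain balanced triples, which we prove directly. Below, $c$ denotes a positive absolute constant whose value may change.

Let $\ell$ be the power of two in $[\lambda^2,2\lambda^2)$. By repeated halving, divide $(0,n]$ into $n/(8\ell)$ blocks of length $8\ell$. Identify a block with $(0,8\ell]$. Let $T$ be the set of triples in $[\ell,2\ell]\times[3\ell,4\ell]\times[5\ell,6\ell]$ whose coordinates are multiples of a positive integer $A$, fixed so large that

$$\sum_{r\in\mathbb Z^3\setminus\{0\}}e^{-A\|r\|_1/720}\le1 .$$

For large $n$ we have $|T|\ge c\lambda^6$.

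In each block, select the $t\in T$ which maximises $Z_t$. Split the block at $u$, then $(u,8\ell]$ at $w$, and then $(u,w]$ at $v$. All the resulting pieces have length at least $\ell$, so these splits satisfy Assumption 2.1 with $p=7/8$. Make all further splits as even as possible, so that their ratios are at most $2/3$. This gives a basis in $\mathcal B_n$ containing every selected $\psi_t$.

For $t\in T$, the non-zero entries of $\psi_t$ have modulus at least $(45\ell)^{-1/2}$. For distinct $t,t'\in T$, the signs differ at exactly $D$ indices. Hence

$$\delta^2:=\|\psi_t-\psi_{t'}\|^2\ge D/(90\lambda^2).$$

Let $\bar\Phi$ be the standard normal upper tail function. The variable $Z_t+Z_{t'}$ has variance $4-\delta^2>0$, and $e^{x^2/2}\bar\Phi(x)$ is decreasing. Therefore

$$\mathbb P(Z_t>\lambda,\,Z_{t'}>\lambda)\le\bar\Phi\left(\frac{\lambda}{\sqrt{1-\delta^2/4}}\right)\le\bar\Phi(\lambda)\,e^{-\lambda^2\delta^2/8}\le\bar\Phi(\lambda)\,e^{-D/720}.$$

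By Bonferroni's inequality, the choice of $A$, and the bound $\bar\Phi(\lambda)\ge c/(n\lambda)$,

$$\mathbb P\Big(\max_{t\in T}Z_t>\lambda\Big)\ge\tfrac12|T|\,\bar\Phi(\lambda)\ge c\lambda^5/n .$$

The expected number of blocks whose selected coefficient exceeds $\lambda$ is thus at least $c\lambda^3$. Since $f=0$, Parseval's identity shows that each such block contributes at least $\lambda^2/n$ to the loss. The risk is therefore at least $c\lambda^5/n$, as claimed. □
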